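# A Short Drift Proof of Near-Optimal Stochastic Bin-Packing with Time-Varying Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jobs change their resource requirements during service, packing them onto few servers creates contention. Hong, Xie and Wang model this trade-off with Poisson arrivals, finitely many Markovian job phases, a bounded number of jobs per server, and a positive, attainable budget on the cost of contention. They let the arrival rates grow in proportion to $r$ with everything else fixed. Their main theorem says that the policy Join-Requesting-Server (JRS) then uses at most $1+O(r^{-1/2})$ times the optimal expected number of active servers, at a cost of at most $1+O(r^{-1/2})$ times the budget.

We give a shorter proof of this theorem, for the same policy and under the same assumptions. One drift inequality for an explicit Lyapunov function yields both stability and the performance guarantee. The lower bound follows by counting transitions. No coupling or comparison with a system of independent servers is needed.

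**Keywords:** stochastic bin-packing, asymptotic optimality, Lyapunov drift.

## 1 Introduction

### 1.1 Background and Motivation

In stochastic bin-packing for service systems, jobs arrive at random, are placed on servers, and eventually leave. The aim is to keep few servers active in steady state. If the arrival rates are proportional to $r$, the optimal number of active servers is of order $r$. For jobs of fixed size, Stolyar [6] and Stolyar and Zhong [7, 8] developed greedy policies, reaching an optimality gap of $o(r)$.

Hong, Xie and Wang [3] allowed job sizes to vary over time and obtained a gap of $O(\sqrt r)$. Their policy is easy to describe, but its analysis has several layers. The central one uses Stein's method to compare the joint law of $\Theta(r)$ interacting servers with that of independent servers. We know of no other proof of their theorem. This paper shows that it is enough to follow a fixed number of counts.

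### 1.2 Problem Formulation: A Simplified Version

Think of a job that switches between a light and a heavy phase at exponential times until it finishes. It must be placed on arrival and cannot be moved. A server pays a contention cost while too many of its jobs are heavy. The dispatcher minimizes the expected number of active servers, subject to an average cost of at most $\epsilon$ per active server. Section 2 gives the full model, in which all our proofs take place.

### 1.3 Main Result

We reprove Theorem 1 of [3]. For a fixed model with an attainable budget $\epsilon>0$, JRS with the subroutine Single-OPT comes within a factor $1+O(r^{-1/2})$ of both the optimal value and the budget. As in [3], the subroutine need not be irreducible.

### 1.4 Approach Overview

Under JRS, each server follows a plan computed for a single server and posts *tokens* for the jobs it wants. Arriving jobs claim tokens. A surplus of tokens produces simulated *virtual jobs*, and a shortage sends real jobs to *backup servers*. We call both kinds of job *stray*. The analysis must answer two questions:

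*Why do the servers stay close to the plan? Why are there few stray jobs?*

**One Lyapunov function.** We answer both with a weighted sum of three terms:

1. the squared distance of the configuration counts from their planned values;
2. the squared distance of the token counts from the *middle* of their allowed range;
3. the total expected remaining service time of the stray jobs.

Stray jobs are created only near the two ends of the token range, where their creation pushes the token count toward the middle. The second term therefore pays for every increase of the third. The second term can itself grow when requests and arrivals have unequal rates, and the first term pays for that.

| Step | In [3] | Here |
|---|---|---|
| Lower bound | A non-Markovian policy that simulates a time-changed server, then a linear program | Count transitions |
| Servers follow the plan | Wasserstein bound, by a Poisson equation and a coupling | Lemma 1 |
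| Few stray jobs | Two drift identities, transfer of concentration from independent servers, Little's law | Lemma 1 |
| Positive recurrence | A separate drift computation | Lemma 1 |
| Single-OPT attains the bound | Induction on time derivatives of transition counts | The same induction on static flows |

**Relation to earlier work.** The model, the policy and the linear program are from [3]. So is the key observation that dispatching leaves the sum of a server's real jobs, virtual jobs and tokens unchanged. That paper also uses the squared token count and the remaining service time, in separate arguments.

Our first term is the classical solution of Lyapunov's matrix equation. Such functions of an empirical distribution are used by Ying [10] for mean-field models and by Hong, Xie, Chen and Wang [2] for restless bandits. Huang and Neely [4] use a quadratic centered at a positive queue level to prevent underflow. Bounding a many-component problem by an averaged single-component one is familiar from Whittle's relaxation [9]. Our contribution is to combine these devices in one inequality that holds at every state.

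### 1.5 Paper Organization

Section 2 states the model. Section 3 derives the main theorem from Theorems 2–4. Section 4 defines JRS, and Section 5 proves the drift inequality and Theorem 3. Section 6 concludes. Three short appendices contain the remaining proofs.

## 2 Problem Formulation

**Job Model.** Let $\mathcal I$ be a finite set of phases. Independently of other jobs, a job in phase $i$ moves to phase $i'\ne i$ at rate $\mu_{ii'}$ and finishes at rate $\mu_{i\perp}$. Every job eventually finishes. Its mean remaining service time $\tau_i$ in phase $i$ is then finite, and first-step analysis gives

$$\sum_{i'\ne i}\mu_{ii'}(\tau_{i'}-\tau_i)-\mu_{i\perp}\tau_i=-1. \tag{1}$$

A job of *type* $i$ starts in phase $i$. The types arrive as independent Poisson processes with rates $\Lambda_i=\lambda_i r$, where the $\lambda_i\ge 0$ are not all zero.

**Server Model.** There are infinitely many identical servers. A job is placed on arrival and stays on its server. A server's *configuration* lists its number of jobs in each phase and lies in

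$$\mathcal K=\{k\in\mathbb Z_{\ge0}^{\mathcal I}: |k|\le K_{\max}\},\qquad |k|=\textstyle\sum_i k_i .$$

We call a phase change or a completion a *job move*. With $e_i$ the unit vectors, job moves have rates

$$q(k,k-e_i+e_{i'})=k_i\mu_{ii'},\qquad q(k,k-e_i)=k_i\mu_{i\perp}.$$

All other values of $q$ are zero.

**Performance Goal.** A server in configuration $k$ incurs cost at rate $h(k)$, where $h(0)=0$. A dispatch policy $\sigma$ may use randomness and the past. It is required to have a steady state, in the sense that the configurations are embedded in a Markov chain with a unique stationary distribution. Let $X_k$ be the number of servers in configuration $k$, and define, in steady state,

$$N(\sigma)=\sum_{k\ne0}\mathbb E X_k,\qquad C(\sigma)=\frac{\sum_{k\ne0}h(k)\,\mathbb E X_k}{N(\sigma)} .$$

The mean number of jobs present is $\sum_i\Lambda_i\tau_i$, so $0<N(\sigma)<\infty$. Fix a budget $\epsilon>0$ that some policy can meet, and let

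$$N^*=\inf\{N(\sigma):C(\sigma)\le\epsilon\}.$$

We let $r\to\infty$ with all other parameters fixed.

## 3 Main Result and Our Approach

### 3.1 Main Result

**Theorem 1 (Asymptotic Optimality; [3, Theorem 1]).** *In the model of Section 2, let $\sigma$ be JRS with the subroutine Single-OPT. For all large $r$, the system has a stationary distribution, and under every stationary distribution*

$$N(\sigma)\le\big(1+O(r^{-1/2})\big)N^*,\qquad C(\sigma)\le\big(1+O(r^{-1/2})\big)\epsilon .$$

The definition of JRS in [3] leaves certain restart batches free (see Section 4.2). The bounds hold for every choice of them. Lemma 2 gives a choice for which the stationary distribution is unique.

**Specialization to Fixed Job Sizes.** Our proofs use only that $\mathcal K$ is finite, contains each $e_i$, and is closed under job moves. Hard capacity constraints on jobs of fixed size define such a set. Taking $h\equiv0$ therefore also gives the $O(\sqrt r)$ gap stated in [3] for that setting.

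### 3.2 Our Approach

**A Single-Server System.** Consider one server that receives any job the moment it asks for it. A Markovian *single-server policy* is a family of finite rates $\gamma_k(k',a)$. At this rate, a server in configuration $k$ goes to $k'$ and at once requests a batch $a\in\mathbb Z_{\ge0}^{\mathcal I}$, ending in $k'+a\in\mathcal K$. If $k'=k$, the request is spontaneous. Otherwise it accompanies a job move, and we require $\sum_a\gamma_k(k',a)=q(k,k')$.

Let $Q$ be the generator of this chain on $\mathcal K$, and let

$$\rho_i(k)=\sum_{k',a}\gamma_k(k',a)\,a_i$$

be the rate of type $i$ requests at $k$. Distributions are row vectors, so $\pi\rho_i=\sum_k\pi(k)\rho_i(k)$.

**Lower Bound.** Take a distribution $\pi$ on $\mathcal K$ and numbers $u_i(k)\ge0$, with $u_i(k)=0$ if $k+e_i\notin\mathcal K$. They define a flow $F$ on $\mathcal K$:

$$F(k,k')=\pi(k)q(k,k')\ \text{ on job moves},\qquad F(k,k+e_i)=u_i(k).$$

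Call $F$ *balanced* if inflow equals outflow at every configuration. The linear program of [3] maximizes $\Phi$ over $(\Phi,\pi,u)$ subject to

$$F\text{ is balanced},\qquad \sum_k u_i(k)=\Phi\lambda_i\ \ (i\in\mathcal I),\qquad \sum_k h(k)\pi(k)\le\epsilon\,(1-\pi(0)). \tag{2}$$

In a balanced flow, the total flow that raises $|k|$ equals the total flow that lowers it. Hence

$$\Phi\sum_i\lambda_i=\sum_k\pi(k)\sum_i k_i\mu_{i\perp}. \tag{3}$$

The feasible set is therefore compact. It contains the point with $\pi(0)=1$, $u=0$ and $\Phi=0$, so there is an optimal solution $(\Phi^*,\pi^*,u^*)$. We fix one, independent of $r$.

**Theorem 2 (Lower Bound).** *We have $\Phi^*>0$ and $N^*\ge r/\Phi^*$.*

The proof is in Appendix A.

**Converting a Single-Server Policy.** JRS takes as input a single-server policy, called its *subroutine*, a stationary distribution $\pi$ of that policy, and a number $\bar N$ such that

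$$\bar N\,\pi\rho_i=\Lambda_i\qquad(i\in\mathcal I). \tag{4}$$

**Theorem 3 (Conversion Theorem).** *Suppose that (4) holds, and that the subroutine, $\pi$ and $\bar N/r$ do not depend on $r$. For all large $r$, JRS has a stationary distribution, and every stationary distribution satisfies*

$$\sum_{k\ne0}\mathbb E\,\big|X_k-\bar N\pi(k)\big|=O(\sqrt r).$$

The proof is in Section 5.

**Optimal Single-Server Policy.** The policy *Single-OPT* of [3] acts as follows in configuration $k$.

- If $\pi^*(k)>0$, it requests a type $i$ job at rate $u_i^*(k)/\pi^*(k)$.
- If $\pi^*(k)=0<\sum_{i'}u^*_{i'}(k)$, it requests one job immediately on entering $k$. The job has type $i$ with probability $u^*_i(k)/\sum_{i'}u^*_{i'}(k)$.
- Otherwise it requests nothing.

At most $K_{\max}$ requests occur at one instant. Merging them into a batch defines the rates $\gamma$.

**Theorem 4 (Single-OPT Attains the Bound).** *Under Single-OPT, $\pi^*Q=0$ and $\pi^*\rho_i=\Phi^*\lambda_i$ for all $i$.*

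The proof is in Appendix C.

**Proof of Theorem 1 Based on Theorems 2–4.** By Theorem 4, condition (4) holds with $\pi=\pi^*$ and $\bar N=r/\Phi^*$. Theorems 3 and 2 give

$$N(\sigma)=\bar N(1-\pi^*(0))+O(\sqrt r)\le\big(1+O(r^{-1/2})\big)\bar N\le\big(1+O(r^{-1/2})\big)N^* .$$

Since $\Phi^*>0$, equation (3) gives $\pi^*(0)<1$. By Theorem 3 and the last constraint in (2),

$$C(\sigma)=\frac{\sum_k h(k)\pi^*(k)+O(r^{-1/2})}{1-\pi^*(0)+O(r^{-1/2})}\le\epsilon+O(r^{-1/2}).$$

As $\epsilon>0$ is fixed, this is the second bound. ∎

## 4 The Meta-Policy Join-Requesting-Server (JRS)

This section restates the policy of [3].

### 4.1 JRS with a Unichain Subroutine

Suppose that $Q$ is *unichain*, meaning that it has a single recurrent class. Put

$$L=\lceil\bar N\rceil,\qquad b=\lceil\sqrt L\,\rceil .$$

Servers $1,\dots,L$ are *normal*, and the rest are *backup* servers. A normal server holds real jobs, virtual jobs and tokens. Virtual jobs evolve like real jobs but do not count in $X_k$. Each token has a type, which never changes.

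- **Requests.** Consider a normal server whose real and virtual jobs together have configuration $k$. At rate $\gamma_k(k',a)$, this configuration becomes $k'$. If the server held no token, it also creates $a_i$ tokens of each type $i$.
- **Arrivals.** A type $i$ arrival replaces a uniformly chosen type $i$ token, on that token's server. If there is no such token, the job goes to an idle backup server, say the one of lowest index.
- **Token limit.** While there are more than $b$ tokens of type $i$, a uniformly chosen one is instantly replaced by a virtual job of type $i$.

### 4.2 JRS with a General Subroutine

If $Q$ is not unichain, write $\pi=\sum_j p_j\pi^j$, where $p_j>0$ and $\pi^j$ is the stationary distribution on a recurrent class $\mathcal C_j$.

Subroutine $j$ keeps the rates $\gamma_k$ for $k\in\mathcal C_j$. Outside $\mathcal C_j$ it requests nothing, with one exception. If $0\notin\mathcal C_j$, an empty server requests a fixed *restart batch* $k^j\in\mathcal C_j$ at rate 1. Since all jobs finish, subroutine $j$ is unichain with stationary distribution $\pi^j$.

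JRS splits the servers into infinite *pools*, one for each $j$. Pool $j$ runs the policy of Section 4.1 with subroutine $j$ and with $p_j\bar N$ in place of $\bar N$. Each type $i$ arrival is independently sent to pool $j$ with probability $p_j\bar N\,\pi^j\rho_i/\Lambda_i$. By Poisson splitting, the pools evolve independently and each satisfies its own version of (4).

## 5 Proof of Theorem 3 (Conversion Theorem)

### 5.1 Preliminaries

Consider the system of Section 4.1. Its state records the contents of the normal servers and the number of backup jobs in each phase. A backup server holds at most one job, so the state determines $X_k$ for $k\ne0$. The chain has countably many states. It is non-explosive because backup jobs are created only by Poisson arrivals. Let $G$ be its generator.

Define the following functions of the state.

- $S^\ell$ is the sum of the real-job, virtual-job and token vectors of normal server $\ell$. It stays in $\mathcal K$, because only servers without tokens make requests.
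- $M_k$ is the number of normal servers with $S^\ell=k$, and $D=M-L\pi$.
- $Z_i\in[0,b]$ is the number of type $i$ tokens.
- $Y$ is the number of *stray* jobs, that is, virtual jobs and jobs on backup servers.

We write $\|\cdot\|$ for the Euclidean norm. Constants, including those in $O(\cdot)$, are independent of $r$ and of the state.

We use the standard drift criterion [1, 5].

> **Drift criterion.** Let $G$ generate a non-explosive Markov chain on a countable set. Suppose $GV\le c-f$ for functions $V,f\ge0$ and a constant $c$. Then $\mathbb E f\le c$ under every stationary distribution. If also $\{f\le c+1\}$ is finite, every closed communicating class is positive recurrent.

### 5.2 Lemmas Needed for the Proof

**Lemma 1 (Drift Inequality).** *Suppose that the subroutine is unichain, (4) holds, and $b\ge4K_{\max}$. There are a function $V\ge0$ and a constant $c$ such that, at every state,*

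$$GV\le cb-\|D\|-Y .$$

**Lemma 2 (Stationary Distribution).** *If $b\ge4K_{\max}$ in every pool, JRS has a stationary distribution. It is unique if each pool's subroutine requests only types that reach that pool at a positive rate. For Single-OPT, the restart batches can be chosen so that this condition holds.*

Lemma 1 is proved in Section 5.4. Lemma 2 follows from it by a reachability check, given in Appendix B.

### 5.3 Proof of Theorem 3 Based on Lemmas 1 and 2

For large $r$, every pool has $b\ge4K_{\max}$, and Lemma 2 gives a stationary distribution.

Suppose first that the subroutine is unichain. At most $|\mathcal I|b+Y$ servers hold a token or a stray job. Every other normal server has real configuration $S^\ell$, and every other backup server is empty. So for $k\ne0$,

$$|X_k-\bar N\pi(k)|\le|X_k-M_k|+|D_k|+1\le|\mathcal I|b+Y+\|D\|+1 .$$

By Lemma 1 and the drift criterion, $\mathbb E[\|D\|+Y]\le cb$. Since $b=O(\sqrt r)$, the claim follows.

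For a general subroutine, apply this bound to each pool and add, using $\sum_jp_j\bar N\pi^j=\bar N\pi$. ∎

### 5.4 Proof of Lemma 1

The vectors $D$ and $Z$ change only at arrivals and at events on normal servers. These have total rate $O(L)=O(b^2)$, and each causes a jump of size $O(1)$. Let $U$ be $D$ or $Z_i-b/2$. For any fixed inner product, expanding the square gives

$$G\langle U,U\rangle=2\langle U,GU\rangle+O(b^2). \tag{5}$$

**Step 1: Configuration counts.** Replacing a token by a real or virtual job does not change any $S^\ell$. On a server without tokens, $S^\ell$ jumps with exactly the rates of $Q$. At most $|\mathcal I|b$ servers hold tokens, and each has a bounded jump rate. Since $\pi Q=0$,

$$GD=MQ+O(b)=DQ+O(b). \tag{6}$$

The vectors $D$, $DQ$ and $GD$ lie in $H=\{x\in\mathbb R^{\mathcal K}:\sum_kx_k=0\}$. As $Q$ is finite and unichain, every row of $e^{tQ}$ converges to $\pi$ exponentially fast. Hence $xe^{tQ}$ decays exponentially for $x\in H$, and

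$$\langle x,y\rangle_Q=\int_0^\infty (xe^{tQ})\cdot(ye^{tQ})\,dt$$

is an inner product on $H$ that does not depend on $r$. It satisfies

$$2\langle x,xQ\rangle_Q=\int_0^\infty\frac{d}{dt}\|xe^{tQ}\|^2\,dt=-\|x\|^2 .$$

Put $V_1=\langle D,D\rangle_Q$. By (5) and (6),

$$GV_1\le-\|D\|^2+O(b\|D\|+b^2). \tag{7}$$

**Step 2: Token counts.** Let $R_i$ be the current rate at which type $i$ tokens are created. It is the sum of $\rho_i(S^\ell)$ over the normal servers without tokens. By (4) and $|L-\bar N|<1$,

$$R_i=M\rho_i+O(b)=\Lambda_i+O(\|D\|+b). \tag{8}$$

Let $v_i$ and $w_i$ be the current rates at which type $i$ virtual jobs and type $i$ backup jobs are created. Each new virtual job uses up a token, as does each arrival not sent to a backup server. Thus

$$GZ_i=(R_i-\Lambda_i)-v_i+w_i .$$

If $v_i>0$, then $Z_i>b-K_{\max}\ge3b/4$. If $w_i>0$, then $Z_i=0$. Together with $|Z_i-b/2|\le b/2$, this gives

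$$2(Z_i-b/2)\,GZ_i\le b\,|R_i-\Lambda_i|-\frac b2\,(v_i+w_i).$$

Put $V_2=\sum_i(Z_i-b/2)^2$, and let $A=\sum_i(v_i+w_i)$ be the rate at which stray jobs are created. By (5) and (8),

$$GV_2\le-\frac b2A+O(b\|D\|+b^2). \tag{9}$$

**Step 3: Stray jobs.** Give each stray job in phase $i$ the weight $\tau_i$, and let $V_3$ be the total weight. By (1), each existing stray job contributes $-1$ to $GV_3$. Each new one adds at most $\tau=\max_i\tau_i$ to $V_3$. Hence

$$GV_3\le\tau A-Y. \tag{10}$$

**Step 4: Adding up.** Let

$$V=\frac{V_1+2\tau V_2}{b}+V_3 .$$

When we combine (7), (9) and (10), the terms in $A$ cancel. For some constant $c_1$,

$$GV\le-\frac{\|D\|^2}{b}-Y+c_1(\|D\|+b).$$

Finally, $(c_1+1)\|D\|\le\|D\|^2/b+(c_1+1)^2b/4$. The lemma follows with $c=c_1+(c_1+1)^2/4$. ∎

### 5.5 Role of the Token Limit

The relation between $b$ and $L$ was used only in (5). Keeping the error $O(L)$ there gives $\mathbb E[\|D\|+Y]=O(b+L/b)$ for any token limit $b\ge4K_{\max}$. The term $b$ comes from servers that wait with tokens, and the term $L/b$ from random fluctuations. The choice $b\approx\sqrt L$ balances them.

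## 6 Conclusion

The asymptotic optimality of JRS follows from flow balance and one drift inequality. The policy enters that inequality through two facts. All but $O(b)$ normal servers follow the single-server rates, and stray jobs appear only near the ends of the token range. In particular, the inequality does not depend on how tokens are selected. We have not reproved the Wasserstein estimate of [3], which the main theorem turns out not to need, or that paper's extension to estimated parameters.

## References

[1] P. W. Glynn and A. Zeevi. Bounding stationary expectations of Markov processes. In *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz*, IMS Collections 4 (2008), 195–214.

[2] Y. Hong, Q. Xie, Y. Chen and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689 (2024).

[3] Y. Hong, Q. Xie and W. Wang. Near-optimal stochastic bin-packing in large service systems with time-varying item sizes. arXiv:2209.04123 (2022).

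[4] L. Huang and M. J. Neely. Utility optimal scheduling in processing networks. arXiv:1010.1862 (2010).

[5] S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.* 25 (1993), 518–548.

[6] A. L. Stolyar. An infinite server system with general packing constraints. *Oper. Res.* 61(5) (2013), 1200–1217.

[7] A. L. Stolyar and Y. Zhong. A large-scale service system with packing constraints: Minimizing the number of occupied servers. *ACM SIGMETRICS Perform. Eval. Rev.* 41(1) (2013), 41–52.

[8] A. L. Stolyar and Y. Zhong. A service system with packing constraints: Greedy randomized algorithm achieving sublinear in scale optimality gap. *Stoch. Syst.* 11(2) (2021), 83–111.

[9] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A (1988), 287–298.

[10] L. Ying. On the approximation error of mean-field models. In *Proc. ACM SIGMETRICS* (2016).

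## A Proof of Theorem 2 (Lower Bound)

Run a policy $\sigma$ with $C(\sigma)\le\epsilon$ in steady state, and write $N=N(\sigma)$. Set $\pi(0)=0$ and $\pi(k)=\mathbb EX_k/N$ for $k\ne0$. Let $Nu_i(k)$ be the expected number of type $i$ jobs placed during $(0,1]$ on a server in configuration $k$. For the associated flow, $NF(k,k')$ is the expected number of jumps from $k$ to $k'$ made by all servers during $(0,1]$. These numbers are finite.

For $k\ne0$, entries into $k$ minus exits from $k$ equal $X_k(1)-X_k(0)$, which has mean zero. So $F$ is balanced at every $k\ne0$. The net inflows of any flow sum to zero, so $F$ is balanced at $0$ too.

Every arrival is placed, so $\sum_ku_i(k)=\lambda_ir/N$. Also $\sum_kh(k)\pi(k)=C(\sigma)\le\epsilon$. Thus $(r/N,\pi,u)$ satisfies (2), and $\Phi^*\ge r/N>0$. Taking the infimum of $N$ over such policies gives $N^*\ge r/\Phi^*$. ∎

## B Proof of Lemma 2 (Stationary Distribution)

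**Existence.** Consider one pool. The states with no backup job form a finite set that can be reached from every state. Hence there is a closed communicating class. The sublevel sets of $Y$ are finite, so Lemma 1 and the drift criterion show that each such class is positive recurrent.

**Uniqueness.** Suppose that every requested type arrives at a positive rate, and fix a recurrent configuration $k^0$ of the subroutine. From any state, take the following path of possible transitions.

1. Let arrivals claim all tokens. From then on, follow each request by exactly the arrivals that claim its tokens. Since $K_{\max}\le b$, no new stray job appears.
2. Let each stray job run to completion.
3. Lead the normal servers to $k^0$, one at a time, along transitions of $Q$.

The final state does not depend on the initial one. So there is only one closed class, and the stationary distribution is unique.

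Both conclusions pass to a finite product of independent pools. They also persist if we record the labels of the backup servers, because the labeled chain regenerates at each visit to a fixed recurrent state with no backup job.

**Single-OPT.** This policy requests type $i$ only if $u_i^*\not\equiv0$, which by (2) implies $\lambda_i>0$. This settles the case of Section 4.1.

In Section 4.2, any type requested from a configuration in $\mathcal C_j$ has $\pi^j\rho_i>0$, so it reaches pool $j$ at a positive rate. To find a restart batch made of such types, start the single-server chain in $\mathcal C_j$. Let the initial jobs run to completion while no later job moves. The resulting configuration lies in $\mathcal C_j$ and consists of requested jobs in their initial phases. Take it as $k^j$. ∎

## C Proof of Theorem 4 (Single-OPT Attains the Bound)

We drop the stars. Split each transition of Single-OPT into *steps*, each a job move or a request for one job. Let $\tilde F(k,k')$ be the rate at which the step $k\to k'$ is used, averaged over a starting configuration with law $\pi$.

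Each transition is a path of steps. So $(\pi Q)(k)$ is the net inflow of $\tilde F$ at $k$, and $\pi\rho_i=\sum_k\tilde F(k,k+e_i)$. By (2), it suffices to show that $\tilde F=F$.

Job moves, and requests made at a configuration with $\pi(k)>0$, occur only as first steps. Their averaged rates are $\pi(k)q(k,k')$ and $\pi(k)\cdot u_i(k)/\pi(k)$, which agree with $F$.

For requests made at a configuration with $\pi(k)=0$, use induction on $|k|$. A step into $k$ is either a job move or a request from a configuration with fewer jobs. So $\tilde F$ and $F$ have the same inflow at $k$. Since $F$ is balanced and $\pi(k)=0$, this inflow is $\sum_{i'}u_{i'}(k)$. If it is zero, both flows vanish on steps out of $k$. Otherwise the policy passes it on in proportion to the $u_i(k)$, so $\tilde F(k,k+e_i)=u_i(k)$. ∎
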